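# On Differentially Private Object Sharing in a Caching System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several proxies share a cache and split the cost of the objects they have in common, each proxy's evictions reveal what the others have requested. We show that this channel can be closed, in the sense of differential privacy, without losing a single hit. Suppose that objects have length at most one and that the LRU-list of proxy $i$ is limited to total length $M_i$. For any number of proxies, we give a policy that delivers every hit of the equal-split system, while the hits and misses of all other proxies together are $(\varepsilon,\delta)$-differentially private with respect to any one request. Requests may be adversarial and adaptive. The extra object memory for proxy $i$ is $\tilde O(\sqrt{M_i/\varepsilon}+\varepsilon^{-2})$. The hidden factors are polylogarithmic in the numbers of proxies, objects and requests, which are known in advance, and in $1/\delta$. Conversely, for three or more proxies with allocations $b$, list limits at least $2b$, small $\delta$, and a polynomially large catalog and horizon, $\Omega(\min\{b,\sqrt{b/\varepsilon}\})$ extra memory per proxy is necessary. In that setting, hiding all of a proxy's requests for an object costs $\Omega(b)$ per proxy.

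## I. Introduction

Memory at the network edge is expensive, and the tenants of an edge cache often want the same content. Storing one copy saves memory, and the operator would like to return the saving to the tenants as additional hits. But tenants may be competitors, and they have reason to keep their requests from one another.

Kesidis et al. [1] study a system of this kind. Each of $J$ proxies has an LRU-list and an allocation $b_i$, and an object's length is charged in equal parts to the lists that contain it. A request that misses in the proxy's own list is delayed even if the object is physically present. Response times therefore do not directly show who else holds the object.

As noted in [1], a proxy can still draw inferences from its own hits. These inferences can be exact. Let objects have unit length, and let a proxy with integer allocation $b\ge2$ request two objects of interest, followed by $b-1$ objects that nobody else uses. If the other lists do not change meanwhile, the first object survives precisely when both objects of interest are held by other proxies.

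Static partitioning removes this leak, together with the whole benefit of sharing. Simply adding noise to the allocations does not remove it. An idle proxy is entitled to keep its list, so a busy proxy can measure that list repeatedly and average the noise away. We ask how much memory is needed to keep all the hits of object sharing while provably limiting what the proxies learn.

**Summary of contributions:** Privacy here concerns the object named in a single request, and the observations are hits and misses. Memory means memory for objects; bookkeeping is not counted.

- We give a differentially private policy that delivers every hit of the system of [1], with list lengths limited to $M_i$, on every request sequence up to a known horizon. It needs $\tilde O(\sqrt{M_i/\varepsilon}+\varepsilon^{-2})$ extra memory for proxy $i$ (Theorem IV.1). The number of proxies enters only through logarithms, and their relative request rates do not enter at all. Taking $M_i=\sum_j b_j$ gives the unmodified system of [1].
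- We prove a lower bound for all policies, assuming $J\ge3$, equal allocations $b$, $\delta\le\varepsilon/100$, and a polynomially large catalog and horizon (Theorem V.1(a)). It matches the upper bound up to logarithmic factors when $2b\le M_i=O(b)$ and $\varepsilon\ge b^{-1/3}$. In this regime privacy costs $\tilde\Theta(\sqrt{b/\varepsilon})$ memory per proxy.
- In the same setting, with $\delta$ a sufficiently small multiple of $1/b$, protecting a proxy's entire history for an object costs a constant fraction of the cache (Theorem V.1(b)).

Section II reviews earlier work and Section III sets up the model. The policy is constructed and analyzed in Section IV, and the lower bounds are proved in Section V. Section VI lists the remaining questions.

## II. Related prior work

The equal splitting of object lengths in [1] comes from FairRide [2], whose concern is free riding. Neither paper gives a privacy guarantee.

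Side channels due to deduplication are well known [3]. Existing defenses randomize or delay the response that would reveal an object's presence [3], [4], or make shared and unshared data behave alike on first access [5], [6]. Our concern is the channel through capacity, which is related to cache-occupancy attacks [7].

For language-model serving, Sun and Xiao [8] show that, in their model, the saving from sharing reaches no rate-limited tenant when leakage is zero. They identify longer retention of a tenant's own data as a source of leakage. We show that this particular benefit can be delivered in full under a small positive leakage per request.

Ghazi et al. [9] study differential privacy [10] for a single cache. They find that protecting the whole miss sequence can force prohibitive miss rates, and so they protect the number of misses instead. We protect whole miss sequences, but only those of the *other* proxies. This is joint differential privacy [11], taken in the adaptive model of [12].

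The occupancy of a shared cache is a count of distinct elements under insertions and deletions. The private counters of [13] have worst-case error polynomial in the horizon, and those of [14] lose a polylogarithmic multiplicative factor. Even an accurate total would not suffice here, because the operator must decide which list to shorten, with an error governed by the length of that list alone.

Our policy borrows several ideas:

- dyadic blocks of time from continual observation [15], [16];
- a model of the data that is corrected only when it errs [17], [18];
- privacy accounting that charges only positive test outcomes [19], with a separate account for each record [20];
- decisions that each agent can compute from a public transcript and its own data [21].

The difficulty in combining them is that the queries are the LRU-lists, which are themselves secret and must be monitored continuously. The lower bounds adapt reconstruction [22] and fingerprinting [23], [24], both of which were applied to distinct counting in [13].

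## III. Object sharing and privacy in cache memory

There are $N$ objects, with lengths $\ell_k\in(0,1]$, and at most $T$ requests. A request names a proxy and either an object or nothing. In the latter case it is *null*. Write $\ell(L)=\sum_{k\in L}\ell_k$.

Given lists $L_1,\dots,L_J$, let $n_k$ be the number of lists containing $k$. The *load* and the *overflow* of proxy $i$ are

$$
c_i=\sum_{k\in L_i}\frac{\ell_k}{n_k},
\qquad
x_i=\max\{c_i-b_i,\ \ell(L_i)-M_i\},
\tag{1}
$$

where $b_i>0$ is its allocation and $M_i>0$ is its list limit. The memory needed to store all the lists is

$$
\ell\Big(\bigcup_i L_i\Big)=\sum_i c_i .
\tag{2}
$$

A *list process* starts with empty lists. At each request it puts the requested object, if any, at the head of the requester's list. It then evicts any number of objects from the tails of any lists. So each list is always an initial segment of its proxy's objects in order of recency.

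The process is *admissible* if all $x_i\le0$ at the end of every request. It is *lazy* if it evicts from $L_i$ only when $x_i>0$.

**Proposition III.1.** *After every request, each list of a lazy process contains the corresponding list of any admissible process for the same requests.*

**Proof:** Let $K_1,\dots,K_J$ be the admissible lists at the end of the current request. By induction, the lazy lists satisfy $L_i\supseteq K_i$ for all $i$ just after the insertion.

Suppose that these inclusions hold when the lazy process is about to evict from $L_i$. If $L_i=K_i$, then its length is at most $M_i$. Its load is at most that of $K_i$, since no $n_k$ is smaller than in the admissible process. This contradicts $x_i>0$. So $K_i$ is a proper initial segment of $L_i$, and the eviction preserves the inclusions. ∎

The *reference system* evicts from overflowing lists until none overflows. It is both lazy and admissible, so the order of its evictions does not matter. A *reference hit* is a request for an object in the requester's list. If $M_i=B:=\sum_j b_j$, the limits are redundant by (2), and the reference system is that of [1].

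A *policy* of a given capacity is any online, possibly randomized, rule subject to three conditions:

- After each request, the stored objects have total length at most the capacity.
- An object enters storage only when it is requested.
- A request may be served as a hit only if its object is stored on arrival.

As in [1], a request for a stored object may be served as a miss.

To define privacy, let an adversary name a target proxy and then issue the requests of all proxies. It may adapt to the hits and misses of every proxy except the target. It marks at most one request of the target. In experiment 1 that request is delivered, and in experiment 0 it is replaced by a null request from the same proxy.

The policy is *$(\varepsilon,\delta)$-private* if, for every adversary, the laws $P_0,P_1$ of its view satisfy

$$
P_a(E)\le e^\varepsilon P_{1-a}(E)+\delta
\qquad\text{for all events }E\text{ and }a\in\{0,1\}.
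\tag{3}
$$

In particular, all the other proxies may collude.

## IV. A private policy that keeps every hit

**Theorem IV.1.** *Fix $J,N,T$, the lengths, allocations and list limits, and $\varepsilon,\delta\in(0,1]$. There is an $(\varepsilon,\delta)$-private policy of capacity $\sum_i(b_i+\Delta_i)$ that, with probability one, serves every reference hit as a hit. Here*

$$
\Delta_i=O\Big(\Lambda^{7/2}\sqrt{M_i/\varepsilon}+\Lambda^7/\varepsilon^2\Big),
\qquad
\Lambda=O\big(\log(2JNT/\delta)\big),
$$

*with absolute implied constants. The policy uses a number of real-arithmetic and sampling operations polynomial in $J,N,T$.*

We use the global parameters

$$
m=1+\lceil\log_2(4JNT)\rceil,\quad
\Lambda=4m+\ln\frac1\delta,\quad
\gamma=\frac{\varepsilon}{8\Lambda^2},\quad
\kappa=4\sqrt{m/\gamma},
$$

and, for proxy $i$,

$$
\eta_i=\min\Big\{\gamma,\frac{\kappa}{\sqrt{M_i}}\Big\},\quad
\bar M_i=\frac{\kappa^2}{\eta_i^2},\quad
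\tau_i=\frac{6\kappa^2}{\eta_i},\quad
D_i=3m^2\tau_i,\quad
\Delta_i=7D_i .
$$

Then $\Delta_i=126m^2\max\{\kappa\sqrt{M_i},\kappa^2/\gamma\}$, which has the stated order. Since $\gamma\le1/(128m^2)$, we also have

$$
M_i\le\bar M_i,\qquad
1\le\Delta_i\le\bar M_i,\qquad
\tau_i=6\bar M_i\eta_i,\qquad
\tau_i\ge15/\gamma .
\tag{4}
$$

### A. Randomized tests

All of the policy's randomness is in *tests*. A test of value $v$ never *fires* if $v\le0$ and always fires if $v\ge1$. Otherwise it fires, using fresh randomness, with probability

$$
p(v)=\frac1{1+e^{\Lambda(1-2v)}} .
$$

The following form of target charging [19] says that only the tests that fire need to be paid for.

**Proposition IV.2.** *Two experiments run a sequence of tests. The earlier outcomes determine whether there is another test, in the same way for both experiments, and determine its values $v,v'$ in the two experiments.*

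*Suppose that every outcome sequence that is possible in at least one experiment has at most $Q$ tests and satisfies*

$$
|v-v'|\le\gamma\ \text{ at every test},
\qquad
\sum_{\text{tests that fire}}(v-v')^2\le\gamma^2 .
\tag{5}
$$

*If $Q\ge1$ and $6Qe^{-\Lambda}\le\delta$, then the laws of the outcome sequences satisfy (3).*

**Proof:** Modify both experiments so that tests fire with probability $p(v)$ for all real $v$. Halt as soon as the outcomes so far are impossible in both original experiments.

Each firing probability changes by at most $e^{-\Lambda}$, so each law changes by at most $Qe^{-\Lambda}$ in total variation. In the modified experiments $|v-v'|\le\gamma$ still holds at every test. Allowing for the last test, the sum in (5) is at most $2\gamma^2$.

Let $\theta=\Lambda/\varepsilon\ge1$. For one test, put $p=p(v)$, $u=2\Lambda(v-v')$ and $\omega=\theta u$, so that $|\omega|\le1/4$. If $Y$ indicates firing, the likelihood ratio of the outcome is

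$$
\rho=e^{uY}(1-p+pe^{-u}).
$$

In the experiment with value $v$, conditionally on the past,

$$
\begin{aligned}
\mathbb E\big[\rho^\theta e^{-3\omega^2Y}\big]
&=(1-p+pe^{-u})^\theta\,(1-p+pe^{\omega-3\omega^2})\\
&\le\exp\Big(p\big[\theta(e^{-u}-1)+e^{\omega-3\omega^2}-1\big]\Big)\le1 .
\end{aligned}
$$

The last step uses $\theta(e^{-u}-1)\le-\omega+\omega^2$ and

$$
e^{\omega-3\omega^2}\le\frac{1+\omega+\omega^2}{1+3\omega^2}\le1+\omega-\omega^2
\qquad(|\omega|\le1/4).
$$

Multiply over the tests. Since $\sum\omega^2Y\le1/8$, the likelihood ratio of the whole sequence has $\theta$-th moment at most $e^{3/8}<2$. By Markov's inequality it exceeds $e^\varepsilon$ with probability at most $2e^{-\Lambda}$.

Returning to the original experiments gives (3) with additive term $(Q+2+eQ)e^{-\Lambda}\le\delta$. The other direction is symmetric. ∎

### B. The policy

Each request, null or not, is *live* from its arrival until the policy *expires* it. The requests of a proxy are expired in order of arrival. The list $L_i$ consists of the objects named in $i$'s live requests. An expiry either leaves $L_i$ unchanged or removes its tail, so this is a list process.

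The policy stores $\bigcup_iL_i$. It serves a request of proxy $i$ as a hit exactly when the object is in $L_i$ on arrival.

Decisions are made in *ticks*. Each tick belongs to one proxy, is a *start* tick or a *stop* tick, and either fires or does not. After inserting a request, the policy proceeds as follows.

1. Run start ticks for proxies $1,\dots,J$ in turn until one fires. If none fires, the request is finished.
2. If the tick of proxy $i$ fired, run stop ticks for $i$ until one fires. After each one that does not fire, expire the oldest live request of $i$. Then return to 1.

A start tick that fires, together with the stop ticks that follow it, is called a *batch*.

To decide whether a tick fires, the policy keeps $m$ models of each count $n_k$, on different time scales. Number the ticks consecutively. For each level $j=1,\dots,m$, divide them into consecutive *blocks* of $2^{m-j}$ ticks. Level $0$ has a single block.

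For every object $k$ and level $j\ge0$, there is a vector $z_k^j$ in the Euclidean unit ball of $\mathbb R^{J+1}$, with coordinates numbered $0,\dots,J$. Level $0$ holds the truth: $z^0_k$ is the basis vector with index $n_k$. For $j\ge1$ there are also an integer *class* $g_k^j$ and an *exposure* $\nu_k^j$.

Let $\Pi$ be the Euclidean projection onto the ball, and let

$$
\phi=(0,1,\tfrac12,\dots,\tfrac1J),\qquad \|\phi\|^2<2 .
$$

A tick of proxy $i$ has four steps.

**Update.** For every $k$, cyclically shift the coordinates of $z_k^0,\dots,z_k^m$ by the change in $n_k$ since the previous tick (initially $n_k=0$). Then *reset* each level $j\ge1$ whose block begins now, by setting $z_k^j=0$, $g_k^j=1$ and $\nu_k^j=0$ for all $k$.

**Decide.** For $1\le j,g\le m$, compute

$$
d_{j,g}=\sum_{k\in L_i:\ g_k^j=g}\ell_k\,\langle z_k^{j-1}-z_k^j,\phi\rangle ,
$$

and put

$$
\hat c=\sum_{j,g}\operatorname{sign}(d_{j,g})\,\big(|d_{j,g}|-3\tau_i\big)_+,
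\qquad
\hat x=\max\{\hat c-b_i,\ \ell(L_i)-M_i\}.
\tag{6}
$$

Run a *control test*, of value $\hat x/D_i-5$ for a start tick and $2-\hat x/D_i$ for a stop tick. The tick fires if this test does.

**Correct.** This step is performed only if the tick fires. For $j=m,m-1,\dots,1$, for each $g\le m$ and each sign $\sigma$, run a test of value $\sigma d_{j,g}/\tau_i-1$. If it fires, make a *correction* at $(j,g)$: for every $k\in L_i$ with $g_k^j=g$, set

$$
z_k^l\leftarrow\Pi(z_k^l+\sigma\eta_i\phi)\quad(l=j,\dots,m),
\qquad
\nu_k^j\leftarrow\nu_k^j+\eta_i^2 .
$$

**Promote.** For every $j\ge1$ and every object $k$, run a test of value $\nu_k^j-4$. If it fires, increase $g_k^j$ by one and set $\nu_k^j=0$.

The dead zone in (6) ensures that, when a tick fires, a discrepancy $d_{j,g}$ has influenced the decision only if it is then corrected. The classes separate frequently corrected objects from the rest. This prevents a proxy from exposing one object indefinitely by surrounding it with new ones.

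### C. Hits and memory use

When a request is finished, the last start tick of every proxy has failed to fire, so $\ell(L_i)-M_i\le\hat x<6D_i$. An arrival adds length at most one. By (4), therefore,

$$
\ell(L_i)\le3\bar M_i\quad\text{at all times.}
\tag{7}
$$

**Proposition IV.3.** *No class exceeds $m$. For every object $k$ and every block of a level $j\ge1$, the increments of $\nu_k^j$ during the block sum to at most $6m$.*

**Proof:** Fix a block of level $j$. Let $A_g$ be the total length of the objects that belong to class $g$ at some time in the block. Consider

$$
\Phi_g=\sum_{k:\ g_k^j=g}\ell_k\,\|z_k^{j-1}-z_k^j\|^2 .
$$

An object adds at most $4\ell_k$ to $\Phi_g$ when it enters the class. Shifts preserve $\Phi_g$. A correction at a level less than $j$ applies the same nonexpansive map to both vectors, and one at a level greater than $j$ changes neither. Neither level is reset after the block has begun.

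Now consider a correction at $(j,g)$ in a tick of proxy $i$, and let $w$ be the total length of the objects it touches. The earlier corrections in this tick were at greater levels or in other classes, so they have not changed $d_{j,g}$. Since the test fired, (4) and (7) give

$$
\sigma d_{j,g}>\tau_i\ge2w\eta_i .
$$

Projection does not increase the distance to $z_k^{j-1}$, which lies in the ball. Hence $\Phi_g$ falls by at least

$$
2\eta_i\sigma d_{j,g}-w\eta_i^2\|\phi\|^2\ge2w\eta_i^2 .
$$

This is twice the length-weighted exposure added by the correction. So the total length-weighted exposure added in class $g$ is at most $2A_g$.

Promotion requires exposure greater than $4$, and thus $A_{g+1}\le A_g/2$. It follows that $A_m\le2^{1-m}N\le1$ and $|d_{j,m}|\le2\sqrt2A_m<\tau_i$. Class $m$ is therefore never corrected, and no object is promoted out of it.

Finally, an exposure grows by at most $1$ in a tick, and promotion is certain once it reaches $5$. Each of the $m$ classes thus contributes at most $6$. ∎

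Level $m$ is reset at every tick, so $z_k^m=0$ in the Decide step. The sum $\sum_{j,g}d_{j,g}$ then telescopes to $c_i$, and

$$
|\hat x-x_i|\le|\hat c-c_i|\le3m^2\tau_i=D_i .
\tag{8}
$$

This has three consequences.

*Hits.* An expiry follows a stop tick that did not fire, so $\hat x>D_i$ and $x_i>0$. In particular, there is a live request to expire. The process is lazy, and by Proposition III.1 every reference hit is a hit.

*Capacity.* When a request is finished, $x_i<7D_i$ for all $i$. By (2), the stored length is at most $\sum_i(b_i+\Delta_i)$.

*Termination.* A batch of proxy $i$ begins with $x_i>4D_i$ and ends with $x_i<3D_i$. Only $L_i$ changes during the batch, and evicting $k$ lowers $x_i$ by at most $\ell_k$. Hence

$$
\text{each batch of proxy }i\text{ evicts total length greater than }D_i .
\tag{9}
$$

So there are at most $T$ batches, $2JT$ start ticks and $2T$ stop ticks. This gives the polynomial running time. The number of tests is at most

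$$
Q=4JT(1+2m^2+mN)\le2^{m+1}m^2,
$$

and so $6Qe^{-\Lambda}\le\delta$.

### D. Privacy

Fix the adversary's random choices. The test outcomes determine all expiries, and a proxy's hits are determined by its own requests and expiries. Hence the adversary's requests and view are the same functions of the test outcomes in both experiments. It remains to verify (5).

Fix an outcome sequence that is possible in one experiment, which we call the *actual* one. Run both experiments with these outcomes. Let the marked request be by proxy $i^*$ for object $k^*$, and use a star for the parameters of $i^*$.

The two runs have the same ticks, expiries and classes. They also have the same list memberships, vectors and exposures for every object other than $k^*$.

**Step 1: where the lists differ.** Let $I$ be the set of ticks at which $k^*\in L_{i^*}$ in just one run. These are the ticks at which the marked request is live and no other request of $i^*$ for $k^*$ is live. Requests expire in order, so $I$ is an interval.

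Call the ticks of $i^*$ in $I$ *special*, and let $F$ be the number of special ticks that fire.

A batch of $i^*$ that is completed while the marked request is live evicts only objects whose latest request precedes the marked one. These objects were in $L_{i^*}$ when the marked request arrived, and each is evicted in this way at most once. By (7) and (9) in the actual run, there are at most $3\bar M_*/D_*$ such batches. Each has two ticks that fire, and at most one further batch can begin. Therefore

$$
F\le\frac{6\bar M_*}{D_*}+1\le\frac{7\bar M_*}{D_*}\le\frac1{2m^2\eta_*}.
\tag{10}
$$

**Step 2: where the vectors differ.** The counts $n_{k^*}$ differ by one on $I$ and agree elsewhere. So the shifts applied to $k^*$ differ at no more than two ticks. Give each of these ticks weight $2$.

The corrections applied to $k^*$ differ only at special ticks that fire. Give each of these an additional weight $\sqrt2\,m\eta_*$. By (10), the total weight is at most $5$.

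Consider the distance between the two versions of $z_{k^*}^l$. A reset makes it zero, and identical shifts or corrections do not increase it. Differing shifts increase it by at most $2$. A correction applied in just one run increases it by at most $\sqrt2\,\eta_*$. Thus the distance is at most the weight of the current block of level $l$.

Let $W_j(t)\le5$ be the weight of the block of level $j-1$ that contains tick $t$. At a tick $t$ of proxy $i$ that is not special, $d_{j,g}$ can differ between the runs only if $k^*\in L_i$ and $g=g_{k^*}^j$. In that case

$$
|d_{j,g}-d'_{j,g}|\le2\sqrt2\,W_j(t)\le3W_j(t)\le15 .
\tag{11}
$$

**Step 3: ticks that are not special.** By (4), (6) and (11), the values of each control or correction test at such a tick differ by at most $15/\tau_i\le\gamma$.

Suppose that the tick fires and $k^*\in L_i$. Let $\mathcal A_t$ be the set of levels $j$ at which the class of $k^*$ is corrected.

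For $j\notin\mathcal A_t$, the discrepancy of that class has absolute value less than $2\tau_i$ in the actual run. By (11), its absolute value is less than $3\tau_i$ in the other run. It therefore contributes zero to (6) in both runs.

By the Cauchy–Schwarz inequality, the control and correction tests of this tick contribute to the sum in (5) at most

$$
\Big(\sum_{j\in\mathcal A_t}\frac{3W_j(t)}{D_i}\Big)^2
+\sum_{j\in\mathcal A_t}\frac{9W_j(t)^2}{\tau_i^2}
\le\frac{10}{\tau_i^2}\sum_{j\in\mathcal A_t}W_j(t)^2
=\frac{10}{36\kappa^4}\sum_{j\in\mathcal A_t}\eta_i^2\,W_j(t)^2 .
$$

Whenever $j\in\mathcal A_t$, the actual exposure $\nu_{k^*}^j$ grows by $\eta_i^2$. By Proposition IV.3, these increments total at most $6m$ in a block of level $j$, over all proxies together.

The function $W_j$ is constant on such a block, and each block of level $j-1$ contains at most two of them. Hence the values $W_j^2$ sum to at most $2\cdot5^2=50$ over the blocks of level $j$. Summing over levels, the total contribution is at most

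$$
\frac{10}{36\kappa^4}\cdot m\cdot6m\cdot50\le\frac{84m^2}{\kappa^4}.
\tag{12}
$$

**Step 4: special ticks.** Here $k^*$ is in the list in just one run. The list lengths differ by at most $1$. At each level, at most one discrepancy differs, by at most $2\sqrt2<3$.

So the control values differ by at most $3m/D_*\le1/\tau_*$, and the correction values by at most $3/\tau_*$. Both bounds are below $\gamma$. By (10), the contribution to the sum in (5) is at most

$$
\frac{10mF}{\tau_*^2}\le\frac{5\eta_*}{36m\kappa^4}\le\frac1{\kappa^4}.
\tag{13}
$$

**Step 5: promotion tests.** Only those for $k^*$ can differ. At level $j$, the difference is at most $\eta_*^2$ times the number of special ticks that have fired since $\nu_{k^*}^j$ was last set to zero. It is therefore at most $F\eta_*^2\le\gamma$.

A promotion sets the exposure to zero in both runs. Hence the differences at the promotion tests that fire sum to at most $F\eta_*^2$ at each level. Their contribution to the sum in (5) is at most

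$$
m(F\eta_*^2)^2\le\gamma^2/4 .
\tag{14}
$$

Since $\kappa^4=256m^2/\gamma^2$, the bounds (12)–(14) add up to at most $(85/256+1/4)\gamma^2<\gamma^2$. Proposition IV.2 now gives (3), and Theorem IV.1 is proved. ∎

### E. Discussion: overbooking with privacy

A list of length $M_i$ holds as much as a dedicated LRU cache of that size. So $M_i/b_i$ limits the overbooking, in the sense of [1], that proxy $i$ can enjoy.

If this ratio is bounded and $\varepsilon$ is fixed, the relative overhead $\Delta_i/b_i$ is $\tilde O(b_i^{-1/2})$. Without list limits, it is $\tilde O(\sqrt{J/b})$ for equal allocations $b\ge1$.

The guarantee on hits holds request by request. Any lower bound on hit probabilities established for the reference system, under any traffic model, therefore remains valid for the private policy. For admission control, the operator only has to reserve $b_i+\Delta_i$ in place of $b_i$.

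## V. Lower bounds on cache memory

The lower bounds use only request sequences fixed in advance. They also allow the policy to lose a small fraction of the reference hits.

**Theorem V.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $J\ge3$, let all objects have unit length, and let all allocations equal an integer $b\ge4$. Assume $M_i\ge2b$, $N\ge2Jb$ and $T\ge C_0Jb^4$.*

*Suppose that a policy has capacity $J(b+\Delta)$, where $\Delta\ge1$, and that on every fixed sequence it serves each reference hit as a hit with probability at least $1-\Delta/b$.*

*(a) If the policy is $(\varepsilon,\delta)$-private, with $0<\varepsilon\le1$ and $\delta\le\varepsilon/100$, then*

$$
\Delta\ge c_0\min\{b,\sqrt{b/\varepsilon}\}.
$$

*(b) If (3) holds with $\varepsilon=1$ and $\delta\le c_0/b$ when all of the target's requests for one object are replaced by null requests, then $\Delta\ge c_0b$.*

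The system of [1] meets the capacity and hit conditions with $\Delta=1$. For large $b$ it is therefore not even $(1,0.01)$-private.

### A. Measuring another proxy's list

Let $s,n$ be positive integers, with $n$ even and $q=ns\le b/2$. Form $Z=\lfloor J/3\rfloor$ teams of three proxies, using disjoint sets of objects. Each leftover proxy initially requests $b$ objects of its own and then stays idle.

A team consists of a target $V$ and two probers $A_+,A_-$. It has a set $\Gamma$ of $2q$ objects, divided into sets $\Gamma_{l,\pm}$ of size $s$ for $l=1,\dots,n$. For $y\in\{\pm1\}^n$, put

$$
\Gamma(y)=\bigcup_l\Gamma_{l,y_l}.
$$

This set is always requested in order of $l$. In addition, $V$ has $b-q/2$ *filler* objects of its own, and each prober has $b$.

A *round* with secret $\xi\in\{\pm1\}^n$ and query $y\in\{\pm1\}^n$ has four stages.

1. Both probers request all of $\Gamma$.
2. $V$ requests $\Gamma(\xi)$ and its fillers. This stage may be omitted if $\xi$ is the same as in the previous round.
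3. For $\sigma=+$ and then $\sigma=-$, prober $A_\sigma$ requests $\Gamma(\sigma y)$. It then requests its fillers in order, following each one by all of $\Gamma(\sigma y)$.
4. After every team has completed stage 3, $A_+$ requests its fillers in reverse order, following each one by all of $\Gamma(y)$.

Let $r$ be the number of hits on fillers in stage 4, and put $a=(4r-4b+3q)/s$.

**Proposition V.2.** *Under the capacity and hit conditions of Theorem V.1, for any fixed secrets and queries, in every round*

$$
\frac1Z\sum_{\text{teams}}\mathbb E\,\big|a-\langle y,\xi\rangle\big|\le\frac{54\Delta}{s}.
$$

**Proof:** Define

$$
O_\sigma=|\Gamma(\xi)\cap\Gamma(\sigma y)|=\frac{q+\sigma s\langle y,\xi\rangle}2,
\qquad
f_\sigma=\Big\lfloor b-q+\frac{O_\sigma}2\Big\rfloor\ge1 .
$$

We first exhibit an admissible process.

- Before stage 1, each prober discards its fillers, which are at the tail of its list. It keeps everything during stage 1.
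- If stage 2 is performed, $V$ empties its list beforehand and then keeps everything.
- In stage 3, once $A_\sigma$ has first requested $\Gamma(\sigma y)$, it truncates its list to that set. For the rest of the round it keeps $\Gamma(\sigma y)$ and up to $f_\sigma$ of its most recent fillers.

After the first execution of stage 1, every object of $\Gamma$ is always in some prober's list. So the load of $V$ is at most $q/2+(b-q/2)=b$. A prober that holds only objects of $\Gamma$ has load at most $2q\le b$. Otherwise its load is at most $q-O_\sigma/2+f_\sigma\le b$. All lists have length at most $2b$. The process is thus admissible, and by Proposition III.1 the reference lists contain these lists.

At the end of stage 3, the admissible lists of a team contain

$$
2q+(b-q/2)+f_++f_-\ge3b-1
$$

distinct objects. Let $U$ be the set of all objects in admissible lists when every team has completed stage 3, excluding the fillers of the probers $A_+$. Then

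$$
Jb-Z-\sum f_+\le|U|\le Jb,
$$

where sums are over teams.

Each object of $U$ is stored at that moment with probability at least $1-\Delta/b$, because the next request could have been a reference hit on it. Each filler counted in $r$ is also stored at that moment, since it cannot enter storage without being requested. The capacity bound and $J\le5Z$ give

$$
\sum\mathbb E(r-f_+)\le2J\Delta+Z\le11Z\Delta .
$$

Reference hits cause no evictions in the reference system, and different teams do not interact there. So the first $f_+$ filler requests of stage 4 are reference hits, and $\mathbb E(f_+-r)_+\le\Delta$. Therefore $\sum\mathbb E|r-f_+|\le13Z\Delta$.

Finally, $4f_+$ is within $2$ of $4b-3q+s\langle y,\xi\rangle$. Hence $|a-\langle y,\xi\rangle|\le(4|r-f_+|+2)/s$, and the claim follows. ∎

Both attacks below use $O(b^2)$ rounds of $O(Jb^2)$ requests each, and at most $2Jb$ objects. They also use the standard consequence of (3) that sequences joined by $h$ permitted replacements satisfy (3) with parameters $(h\varepsilon,\ he^{h\varepsilon}\delta)$.

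### B. Protecting one request

**Proof of Theorem V.1(a):** Take

$$
s=\min\{\lfloor1/\varepsilon\rfloor,\lfloor b/4\rfloor\},
\qquad
n=2\lfloor b/(4s)\rfloor,
$$

so that $b/4\le q\le b/2$. Give each team an independent uniform secret, and perform stage 2 only in the first round.

Let $y$ run through a four-wise independent family $\mathcal Y$ of uniform sign vectors. Such a family exists with $O(n^2)$ members [25]. For $v\in\mathbb R^n$ and $y$ uniform in $\mathcal Y$, the variable $\langle y,v\rangle$ has second moment $\|v\|^2$ and fourth moment at most $3\|v\|^4$. Hölder's inequality gives

$$
\operatorname{avg}_{y\in\mathcal Y}|\langle y,v\rangle|\ge\|v\|/\sqrt3 .
\tag{15}
$$

By Proposition V.2, some team has answers $a(y)$ with

$$
\mathbb E\operatorname{avg}_y|a(y)-\langle y,\xi\rangle|\le54\Delta/s .
$$

Its prober $A_+$ chooses $\hat\xi\in\{\pm1\}^n$ to minimize $\operatorname{avg}_y|a(y)-\langle y,\hat\xi\rangle|$. Let $H$ be the Hamming distance between $\hat\xi$ and $\xi$. Since $\|\xi-\hat\xi\|=2\sqrt H$, the triangle inequality and (15) give

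$$
\mathbb E\sqrt H\le94\Delta/s .
$$

Changing one coordinate of $\xi$ changes $s$ requests of $V$, which takes $2s$ replacements to or from null requests. The two resulting views satisfy (3) with parameters $(2,0.15)$. So each coordinate is guessed wrongly with probability at least $0.85/(1+e^2)>1/10$.

Consequently $\mathbb E\sqrt H\ge\mathbb EH/\sqrt n\ge\sqrt n/10$, and

$$
\Delta\ge\frac{s\sqrt n}{940}=\frac{\sqrt{sq}}{940}.
$$

The result follows from $q\ge b/4$ and $s\ge\min\{1/(2\varepsilon),b/8\}$. ∎

### C. Protecting all requests for an object

**Proof of Theorem V.1(b):** We use the fingerprinting calculation of [24]. Take $s=1$, $n=2\lfloor b/4\rfloor$ and $y=(1,\dots,1)$. Run $R=\lceil(12e^4n)^2\rceil$ rounds, always including stage 2.

Independently for each team and round $t$, draw $\mu_t$ uniformly from $[-1,1]$. Then draw independent signs $\xi_{t,1},\dots,\xi_{t,n}$ with mean $\mu_t$. Let $\bar\xi_t$ be their average, and let $\alpha_t$ be $a/n$ clipped to $[-1,1]$.

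Suppose that $\Delta\le n/324$. By Proposition V.2, some team has

$$
\sum_t\mathbb E|\alpha_t-\bar\xi_t|\le R/6 .
$$

For this team put $G_t(\mu)=\mathbb E[\alpha_t\mid\mu_t=\mu]$. Differentiating the product law of the signs, and then integrating by parts, gives

$$
\mathbb E\Big[\alpha_t\sum_l(\xi_{t,l}-\mu_t)\Big]
=\mathbb E\big[(1-\mu_t^2)G_t'(\mu_t)\big]
=2\,\mathbb E[\mu_t\alpha_t]
\ge\frac23-2\,\mathbb E|\alpha_t-\bar\xi_t| .
$$

So the scores $S_l=\sum_t\alpha_t(\xi_{t,l}-\mu_t)$ satisfy $\sum_l\mathbb ES_l\ge R/3$.

Fix $l$. Let $\alpha'_t$ be the answers in a run where coordinate $l$ is redrawn in every round, with the same means. Put $S'_l=\sum_t\alpha'_t(\xi_{t,l}-\mu_t)$, using the original signs. Given the means and these answers, the terms are independent and centered, with variance at most one. Hence $\mathbb E|S'_l|\le\sqrt R$.

The two request sequences become identical when the requests of $V$ for the two objects $\Gamma_{l,\pm}$ are made null. They are thus joined by four permitted replacements. Condition on the means and both sequences, and integrate the tails of the scores, which are at most $2R$. This gives

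$$
\mathbb ES_l\le e^4\sqrt R+8e^4R\delta .
$$

If $c_0\le1/(96e^4)$, summing over $l$ yields $R/3\le R/12+R/12$, a contradiction. Hence $\Delta>n/324\ge b/1296$. ∎

## VI. Summary and Future Work

A shared cache can deliver all the hits of equal-split object sharing while keeping each request differentially private from the other proxies. For fixed $\varepsilon$, each proxy needs extra memory of about the square root of its own list limit. With equal allocations and bounded overbooking, this is optimal up to logarithmic factors under the conditions of Theorem V.1.

The result is asymptotic. The constants and logarithmic factors are large, and the bookkeeping, although polynomial, covers the whole catalog. The model also omits the policy's processing time and contention at the origin server, either of which could be a further channel. A practical design would have to address these points.

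The main theoretical question left open concerns lists much longer than their allocations. There the upper bound grows as $\sqrt{M_i}$, while the lower bound remains $\sqrt{b_i}$.
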